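# Finite-memory social learning under heterogeneous preferences: one bit of communication is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite population with finitely many preference types repeatedly chooses among finitely many risky alternatives. Individuals sample each other at random and follow a common time-invariant rule with finite memory. We ask whether such a rule can always lead every type to its own best alternative. If only actions and payoffs are observed, the answer is no, for every size of memory and sample. If each individual also displays one costless bit that is read without error, the answer is yes. We give an imitating rule with twelve memory states and a sample of one. Under this rule, for all payoff distributions on $[0,1]$ and from almost every initial state, the share of each type that chooses suboptimally vanishes at a polynomial rate. The bit does not respond to payoffs or actions. It lets the population generate a clock that slows down forever. For $N$ individuals with arbitrary tastes and a generic random start, a variant that experiments instead of imitating has a long-run error that is polynomially small in $N$. Both exponents are proportional to the payoff gap.

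## 1 Introduction

In this paper we determine when boundedly rational individuals with different tastes can all learn their best alternative. In Schlag (1998) everyone faces the same multi-armed bandit, and simple imitation leads an infinite population to the best arm. Ertner (2022) introduces two types and shows that strictly improving rules then cease to exist. He obtains convergence to the preferred alternative only if the types agree on it. This raises the question whether some other simple rule succeeds when they disagree.

The restaurant example of these authors illustrates the difficulty. A diner who remembers little cannot average her own visits. If tastes are common this does no harm, because the popularity of a restaurant stores the experience of all diners. If tastes are arbitrary, that experience may say nothing about her. She seems to be left on her own, and an isolated individual with a time-invariant finite memory cannot drive her error rate to zero (Cover and Hellman 1970).

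We first confirm this intuition for rules that observe only actions and payoffs. Suppose each alternative is the unique best of some type, payoffs have a common finite support, and the types start with the same support. Then mistakes keep a positive frequency under every such rule, whatever its memory and sample size (Theorem 1).

Our main result is that one additional bit reverses this conclusion. Let diners wave or not wave at whoever observes them. We construct an imitating rule with twelve memory states under which, in an infinite population and from almost every initial state, every type converges to its own best alternatives (Theorem 2). The same rule works for any finite number of types and alternatives, any type shares and any payoff distributions on $[0,1]$.

A wave is not a recommendation. Individuals wave only in response to other waves, and this produces a cycle whose period grows logarithmically with time. A diner leaves a restaurant if it fails to please her between two ticks of this clock. Her test becomes longer and more accurate although she never counts beyond three. Others are thus useful even when they know nothing about her payoffs.

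The mechanism also works in finite populations. Let each of $N$ individuals have her own payoff distributions, let new alternatives be drawn uniformly instead of copied, and let initial positions in the cycle be drawn independently from a generic distribution. With the same twelve states, the long-run probability of a mistake is polynomially small in $N$ (Theorem 3).

The closest earlier work is the following. Hedlund and Oyarzun (2018) study imitation with two types and a comparison signal. They find that either everyone adopts the same action or both types learn incompletely. Switching after a run of failures goes back to Robbins (1956), and Cover (1968) shows that finite memory suffices for the two-armed bandit if an external clock is available.

The idea behind our clock comes from distributed computing. Dudek and Kosowski (2018) drive a rock-paper-scissors oscillator with a small source and obtain a period logarithmic in the inverse size of the source. Kosowski and Uznański (2018) let the source thin itself out and build finite-state clocks from it. Agents in these protocols read each other's states. Bastide et al. (2021) synchronize counters of a prescribed period with one-bit messages. What we add is a six-state clock that needs one bit and has an unbounded period, its global analysis, and the consequence for learning. To our knowledge, no time-invariant finite-memory rule was previously known to learn exactly under arbitrary heterogeneity.

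We proceed as follows. Sections 2 and 3 contain the model and the rule. Section 4 proves the impossibility result. Section 5 derives the population dynamics and section 6 studies their rest point. Section 7 proves convergence to the best alternatives. Section 8 treats finite populations and section 9 concludes.

## 2 Model setting

In each round $t=0,1,2,\dots$ every member of an infinite population chooses from a set $A$ of $K\ge2$ alternatives. There is a finite set $I$ of types with shares $\lambda_i>0$. Alternative $a$ gives an individual of type $i$ an independent payoff from a distribution $P^i_a$ on $[0,1]$ with mean $\mu^i_a$. An alternative is *best* for type $i$ if it maximizes $\mu_a^i$. We write $\Delta_i>0$ for the difference between the largest and the second largest distinct value of $\mu^i_a$. A type that is indifferent among all alternatives makes no mistakes, and we set $\Delta_i=1$ for it.

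Each individual also displays a message, which has no effect on payoffs. After receiving her payoff she samples $n$ individuals and observes their actions, payoffs and messages. Samples are independent draws from the current population. As usual, we identify population shares with the probabilities for a single individual. Logarithms are natural.

## 3 Concepts

### 3.1 Behavioral rules

A *behavioral rule* consists of a sample size $n$, a finite set $S$ of memory states, a map from $S$ to a finite set of messages, and a transition function. The transition function takes the individual's memory state, action, payoff and sample, and returns a distribution over $S\times A$ for the next round. It depends neither on the round nor on the type.

A rule is *silent* if there is only one message. It is *imitating* if the next action is always the individual's own action or a sampled one. The rules in Schlag (1998) and Ertner (2022) are silent with $|S|=n=1$.

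### 3.2 Efficient rules

The population state lists, for each type, a distribution over $S\times A$. Let $e^i_t$ be the share of type $i$ that does not play one of its best alternatives in round $t$, and let $e_t=\sum_i\lambda_ie^i_t$.

**Definition 1.** *A rule is efficient if, for all finite type sets, type shares and payoff distributions, $e_t\to0$ from Lebesgue almost every initial state.*

### 3.3 The Waving Rule

The Waving Rule has sample size one, the two messages "wave" and "no wave", and a parameter $\kappa\in(0,1)$. An individual is either a *newcomer* with a count in $\{0,1,2\}$ or a *regular* who is *waving*, *watching* or *resting*. These are her six possible *positions*. A regular also has a *mood* in $\{0,1,2\}$, so there are twelve memory states. Table 1 defines the rule.

| Position | Waves? | Next position | Mood and action |
|---|---|---|---|
| newcomer, count $j$ | yes | count $j+1$ if she sees a wave, otherwise count $0$ | on reaching count $3$ she becomes a watching regular with mood $1$ |
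| waving | yes | watching | mood becomes $2$ with probability $\kappa v$, where $v$ is her payoff |
| watching | no | watching again if she sees a wave (a *slip*), otherwise resting | a slip lowers a positive mood by $1$ |
| resting | no | waving | if her mood is $0$, she adopts the sampled action and her mood becomes $1$ |

*Table 1: The Waving Rule. Mood and action change only as stated.*

The rule is imitating and ignores the payoffs of others. In its *experimenting version*, an individual who would adopt the sampled action instead draws one uniformly from $A$. In both versions the next position depends only on the current position and the observed message.

It helps to sort regulars into three *groups*, indexed modulo $3$. In round $t$ the waving, resting and watching regulars form the groups $t$, $t+1$ and $t+2$ respectively. A regular stays in her group until she slips, and then she joins the next one. Each group thus recruits from the preceding one, as in rock-paper-scissors. The newcomers keep every group from dying out.

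## 4 Non-existence of efficient silent rules

If nearly everyone chooses correctly and tastes differ, then every possible observation has a probability bounded away from zero. This lets us apply the recurrence argument familiar from single-agent problems with finite memory.

**Theorem 1.** *Suppose all payoff distributions have the same finite support and every alternative is the unique best alternative of some type. Suppose the initial distributions of all types have the same support. Then under every silent rule*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}e_t>0 .$$
*In particular, no silent rule is efficient.*

*Proof.* Let $V$ be the support of the payoffs, $D=|S\times A|$ and $\lambda=\min_i\lambda_i$. Draw an arrow from $\omega$ to $\omega'$ in $S\times A$ if the rule makes this transition with positive probability for some own payoff in $V$ and some sample in $(A\times V)^n$. Individuals move only along arrows.

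Call round $t$ *accurate* if $e_t\le\lambda/2$. In an accurate round each alternative is played by a share of at least $\lambda/2$. Hence there is $c\in(0,1]$ such that, in accurate rounds, every arrow has probability at least $c$ for every type. Moreover, the types face the same distribution of samples and the same set of possible payoffs. By induction, their distributions have the same support in every round.

If there are never $D$ consecutive accurate rounds, the claim is immediate. Otherwise, note that from any vertex some closed communicating class is reached in fewer than $D$ steps. So there are a round $t_0$, a closed class $\Omega$ and $\gamma>0$ such that a share of at least $\gamma$ of every type is in $\Omega$ from $t_0$ on.

Choose $\omega\in\Omega$ and a type for which the action in $\omega$ is not best. Let $t\ge t_0$. If the rounds $t,\dots,t+D-1$ are all accurate, an individual of this type is at $\omega$ in one of them with probability at least $\gamma c^D$. In every case, therefore,
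$$e_t+\dots+e_{t+D-1}\ge\lambda\min\{1/2,\gamma c^D\}.$$
This proves the inequality. The last statement follows because almost every initial state has full support. $\square$

The proof also covers rules with messages if every message is misread as every other one with a fixed positive probability. One only has to add the perceived messages to the sample.

## 5 Population dynamics

From now on everyone uses the Waving Rule. Let $\eta_{t,j}$ be the share of newcomers with count $j$. The total share $\eta_t$ of newcomers is non-increasing. Let $x_t,y_t,z_t$ be the population shares of waving, watching and resting regulars. The probability of seeing a wave is $m_t=x_t+\eta_t$. Table 1 gives
$$\eta_{t+1,0}=(1-m_t)\eta_t,\qquad \eta_{t+1,1}=m_t\eta_{t,0},\qquad \eta_{t+1,2}=m_t\eta_{t,1},\tag{1}$$
$$m_{t+1}=z_t+\eta_{t+1},\qquad y_{t+1}=m_t(1+y_t)-\eta_{t+1},\qquad z_{t+1}=y_t(1-m_t).\tag{2}$$
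The middle equation in (2) follows from the other two, since $m+y+z=1$.

**Lemma 1.** *Let $p_t=m_tm_{t+1}m_{t+2}$. Then:*

*(a) $\eta_{t+2}(1-p_t)\le\eta_{t+3}\le\eta_t(1-p_t)$.*

*(b) $p_t\le m_ty_tz_t+2\eta_t$.*

*(c) $m_t(2-m_t-m_{t+1})(1-m_{t+1})-(\eta_{t+1}-\eta_{t+3})\le m_{t+3}\le2m_t$.*

*(d) $\eta_t\le(3/t)^{1/3}$ for $t\geq 1$.*

*Proof.* (a) A newcomer who sees three waves in a row has become a regular, which gives the upper bound. By (1), $\eta_{t+2}-\eta_{t+3}=p_t\eta_{t,0}$. A newcomer with count $0$ is still a newcomer two rounds later, so $\eta_{t,0}\le\eta_{t+2}$. This gives the lower bound.

(b) By (2), $m_{t+1}\le z_t+\eta_t$ and $m_{t+2}\le y_t+\eta_t$. Hence $p_t\le m_tz_tm_{t+2}+\eta_t\le m_ty_tz_t+2\eta_t$.

(c) By (2), $m_{t+3}=y_{t+1}(1-m_{t+1})+\eta_{t+3}$. This is at most $y_{t+1}+\eta_{t+1}=m_t(1+y_t)$. For the lower bound, insert the formula for $y_{t+1}$ and use $y_t=1-m_t-z_t\ge1-m_t-m_{t+1}$.

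(d) Since $m_s\ge\eta_s$, part (a) gives $\eta_{t+3}\le\eta_t(1-\eta_{t+3}^3)$. If $\eta_{t+3}>0$, this implies $\eta_{t+3}^{-3}\ge\eta_t^{-3}+1$. The claim follows by induction. $\square$

## 6 Stationarity and instability

The vector $w_t=(m_t,y_t,z_t)$ lies in the two-dimensional simplex $\Sigma$. By (2),
$$w_{t+1}=G(w_t)+\eta_{t+1}(1,-1,0),\qquad G(m,y,z)=\big(z,\;m(1+y),\;y(1-m)\big).$$
The map $G:\Sigma\to\Sigma$ has the rest point
$$w^*=(m^*,y^*,z^*)=\big(1-1/\sqrt2,\;\sqrt2-1,\;1-1/\sqrt2\big).$$
At this point waves arrive at a constant rate and cannot serve as a clock. We show that the population almost always moves away from it and towards the boundary of $\Sigma$. Define
$$W(w)=myz\,e^{y},\qquad h(w)=(1+d)e^{-d}\ \text{ with }\ d=y-m(1+y),\qquad H(w)=h(w)\,h(G(w)).$$

**Lemma 2.** *On $\Sigma$ we have $W(G(w))=h(w)W(w)$ and $0\le h\le1$. Further, $H(w)<1$ for $w\ne w^*$, and $w^*$ is the unique maximizer of $W$.*

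*Proof.* The identity follows from $(1+y)(1-m)=1+d$. This also shows $h\ge0$. We have $(1+d)e^{-d}\le1$, with equality only for $d=0$.

If $H(w)=1$, then $d=0$ both at $w$ and at $G(w)$. This means $m(1+y)=y$ and $z(1+y)=y$, whose only solution in $\Sigma$ is $w^*$. These equations can be written as $1/m=1/z=1/y+1$. They are the first-order conditions for the strictly concave function $\log W$ on the interior of $\Sigma$, and $W$ vanishes on the boundary. $\square$

**Definition 2.** *An initial distribution of positions is admissible if $\eta_t>0$ for all $t$ and $w_t$ does not converge to $w^*$. An initial state is admissible if its distribution of positions is.*

Admissibility does not depend on the payoff distributions.

**Proposition 1.** *Almost every distribution of positions, and almost every initial state, is admissible.*

*Proof.* If all six positions have positive shares, this remains so, and then $\eta_t>0$ for all $t$.

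Equations (1) and (2) define a polynomial map $\Phi$ in five coordinates: the three newcomer shares, $m$ and $y$. By Lemma 1(d), $w_t\to w^*$ means that the orbit converges to the fixed point $(0,0,0,m^*,y^*)$. The Jacobian there is block triangular, with diagonal blocks
$$B=\begin{pmatrix}1-m^*&1-m^*&1-m^*\\ m^*&0&0\\0&m^*&0\end{pmatrix},\qquad B'=\begin{pmatrix}-1&-1\\1+y^*&m^*\end{pmatrix}.$$
The matrix $B$ is invertible and non-negative, and the columns of $B^3$ sum to at most $1-(m^*)^3$. So its eigenvalues lie inside the unit circle. The matrix $B'$ has trace $-1/\sqrt2$ and determinant $3/\sqrt2-1>1$. So it has two complex conjugate eigenvalues outside the unit circle.

We use the stable manifold theorem (Katok and Hasselblatt 1995, section 6.2). It states that a hyperbolic fixed point of a local $C^1$ diffeomorphism has a neighborhood with the following property: all points whose forward orbits stay in it lie on an embedded $C^1$ disc, whose dimension is the number of eigenvalues inside the unit circle. Here this disc $Q$ has dimension three and is a null set.

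Every orbit that converges to the fixed point starts in $\bigcup_t\Phi^{-t}(Q)$. The Jacobian determinant of $\Phi$ is a non-zero polynomial. Hence $\Phi$ is a local diffeomorphism off a null set, and preimages of null sets are null. So the union is null.

Finally, the map from initial states to distributions of positions is affine and onto. Preimages of null sets under it are null as well. $\square$

Write $W_t=W(w_t)$. In this section and the next, $c$ and $C$ denote positive constants that do not depend on $t$ and may change from line to line.

**Proposition 2.** *From an admissible start, $\eta_{t+1}/\eta_t\to1$. Moreover, $W_t\le C\eta_t$ and $\eta_t\ge c/t$ for all $t\ge1$.*

*Proof.* Since $G$ and $W$ are Lipschitz on $\Sigma$, Lemma 2 gives
$$W_{t+1}\le W_t+C\eta_t,\qquad W_{t+2}\le H(w_t)W_t+C\eta_t.\tag{3}$$
As $w_t$ does not converge to $w^*$, there is $b\in(0,W(w^*))$ with $W_t\le b$ infinitely often. By Lemma 2 and compactness, there is $\rho\in(0,1)$ with $H\le\rho$ on $\{W\le b\}$. Choose $t_0$ with $W_{t_0}\le b$ and $C\eta_{t_0}\le(1-\rho)b$. By induction,
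$$W_t\le b\quad\text{and}\quad W_{t+2}\le\rho W_t+C\eta_t\tag{4}$$
for $t=t_0,t_0+2,\dots$. Since $\eta_t\to0$, we get $W_t\to0$ along these rounds, and by (3) along all rounds. In particular (4) holds for all large $t$.

Lemma 1(b) now gives $p_t\to0$, and Lemma 1(a) gives $\eta_{t+1}/\eta_t\to1$. For large $t$ it follows that
$$\frac{W_{t+2}}{\eta_{t+2}}\le\frac{1+\rho}2\cdot\frac{W_t}{\eta_t}+2C,$$
so $W_t/\eta_t$ is bounded. Applying Lemma 1(a) and (b) again yields $\eta_{t+1}\ge\eta_t(1-C\eta_t)$. Hence $1/\eta_{t+1}\le1/\eta_t+2C$ for large $t$, and $\eta_t\ge c/t$. $\square$

## 7 Convergence

Fix an admissible initial state and $0<\kappa\le10^{-3}$. We show that a typical individual slips at intervals of logarithmic length. These intervals are long enough to tell alternatives apart and short enough for switching to continue.

### 7.1 The clock

Call round $s$ *loud* if $m_s>1/20$.

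**Lemma 3.** *Let $t$ be large and $L=\lceil12\log t\rceil$. For every $s\in[t/2,t]$, one of the rounds $s+1,s+4,\dots,s+6L+1$ is loud.*

*Proof.* We first establish two implications for all rounds $r\in[t/2,2t]$:
$$m_{r+3j+1}\le1/20\ \text{ for all }0\le j<L\quad\Longrightarrow\quad m_{r+3L}\ge4/5,\tag{5}$$
$$m_r\ge4/5\quad\Longrightarrow\quad m_{r+2}\le1/20.\tag{6}$$
Implication (6) holds because $m_{r+2}\le(1-m_r)^2+\eta_r$ by (2), and $\eta_r\to0$.

For (5), suppose $m_{r+1}\le1/20$. Lemma 1(c) gives
$$m_{r+3}\ge0.95\,m_r(1.95-m_r)-(\eta_{r+1}-\eta_{r+3}).\tag{7}$$
The first term is at least $1.0925\,m_r$ if $m_r\le4/5$, and at least $0.874$ if $m_r\ge4/5$. The subtracted term is $o(\eta_r)$ by Proposition 2, and $\eta_r\le m_r$. So $m_{r+3}\ge\min\{1.09\,m_r,\,4/5\}$ whenever $r$ is large. Since $m_r\ge c/t$ and $1.09^L\ge t^{1.03}$, iterating proves (5).

Now suppose that none of the listed rounds is loud. By (5), $m_{s+3j}\ge4/5$ for $L\le j<2L$. By (6), $m_{s+3j+2}\le1/20$ for these $j$. Then (5) with $r=s+3L+1$ gives $m_{s+6L+1}\ge4/5$, a contradiction. $\square$

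Two consecutive slips of an individual occur in rounds $s$ and $s+3k+1$, where $k\ge0$ is the number of times she waves in between. We call this a *spell* of *length* $k$ that begins in round $s$.

**Lemma 4.** *Let $R=\lfloor t^{0.1}\rfloor$ and $\ell=\frac14\log t$. All but a share $O(t^{-0.06})$ of the individuals have the following properties.*

*(i) The individual is a regular in round $t-R$.*

*(ii) None of her spells of length less than $\ell$ begins in the window $[t-R,t-3]$.*

*(iii) The lengths $k_j$ of her spells that lie within this window satisfy $\sum_j(1-\kappa)^{k_j}\ge t^{0.04}$.*

*Proof.* Property (i) fails for a share $O(t^{-1/3})$ by Lemma 1(d).

A spell of length $k$ begins in round $s$ only if the individual watches in round $s$ and sees waves in rounds $s$ and $s+3k+1$. By Lemma 1(c) and (2), the probability of this is
$$y_sm_sm_{s+3k+1}\le2^ky_sm_sm_{s+1}\le2^k(W_s+\eta_s).\tag{8}$$
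In the window this is $O(2^kt^{-1/3})$ by Proposition 2 and Lemma 1(d). Summing over $s$ and $k<\ell$ shows that (ii) fails for a share $O(R\,2^\ell t^{-1/3})=O(t^{-0.06})$.

For (iii), consider an individual who satisfies (i). Place in the window $q\ge ct^{0.1}/\log t$ consecutive pairs of blocks, each block having $6L+3$ rounds. Say that she *misses* a block if she watches in one of its loud rounds but does not slip in the block. In the first loud round in which she watches, she slips with probability above $1/20$. So, given the past, she misses a block with probability at most $19/20$.

The number of pairs with no missed block therefore dominates a binomial variable with parameters $q$ and $1/400$. It is at least $q/800$, except with probability $e^{-cq}$.

A regular who does not slip in a block watches in every third round of it, $2L+1$ times in all. By Lemma 3 she then misses the block. So a pair with no missed block contains two slips, and hence a spell of length at most $4L+1\le50\log t$. Each such spell contributes at least $t^{-0.051}$ to the sum in (iii). Finally, $(q/800)\,t^{-0.051}\ge t^{0.04}$ for large $t$. $\square$

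### 7.2 Choice of alternatives

Fix an individual of type $i$ and condition on her path of positions over some finite number of rounds. This path is determined by her initial position and by the messages she sees as a newcomer or while watching. Hence her payoffs from each alternative, her private randomizations and her samples in resting rounds remain independent and keep their distributions. This is the reason why the rule copies actions only in resting rounds.

**Lemma 5.** *Let $\ell>0$ and $\theta=e^{-\kappa\Delta_i\ell}$. Suppose the path has consecutive slips $s_0<\dots<s_J$ with spells of lengths $k_0,\dots,k_{J-1}\ge\ell$, and no slip in round $s_J+1$. Suppose that in each round $s_j+2$ the action she would adopt is best for her with probability at least $\xi$, where $0<\xi\le1-\theta$. Then her action in round $s_J+3$ is best with conditional probability at least*
$$\frac{\xi}{\xi+\theta}\left(1-\exp\Big(-(\xi+\theta)\sum_{j<J}(1-\kappa)^{k_j}\Big)\right).$$

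*Proof.* After a slip her mood is at most $1$. She rests in round $s_j+2$ and therefore starts round $s_j+3$ with mood $1$. Let $a_j$ be her action in that round, and let $\gamma_j$ be the probability that it is best.

She plays $a_j$ in all $k_j$ waving rounds of the spell. She adopts an action in round $s_{j+1}+2$ exactly if none of these rounds raised her mood. Given $a_j=a$, this has probability $(1-\kappa\mu^i_a)^{k_j}$.

Let $\mu$ be her highest mean payoff and $q_j=(1-\kappa(\mu-\Delta_i))^{k_j}$. The probability just computed is at least $q_j$ if $a$ is not best. If $a$ is best, it is at most $q_j(1-\kappa\Delta_i)^{k_j}\le\theta q_j$. Thus
$$\gamma_{j+1}\ge\gamma_j(1-\theta q_j)+(1-\gamma_j)\xi q_j .$$
With $\gamma^*=\xi/(\xi+\theta)$ this reads
$$\gamma^*-\gamma_{j+1}\le\big(1-(\xi+\theta)q_j\big)(\gamma^*-\gamma_j).$$
The factors $1-(\xi+\theta)q_j$ are non-negative. Iterating, and using $\gamma_0\ge0$ and $q_j\ge(1-\kappa)^{k_j}$, gives the claim. $\square$

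**Theorem 2.** *Let $0<\kappa\le10^{-3}$. Consider any finite sets of alternatives and types, any positive type shares and any payoff distributions on $[0,1]$. Suppose the initial state is admissible and a positive share of type $i$ initially plays one of its best alternatives. Then under the Waving Rule*
$$e^i_t=O\big(t^{-\kappa\Delta_i/4}\big).$$
*In particular, the Waving Rule is efficient. For the experimenting version the same holds without the condition on initial actions.*

*Proof.* Let $g_t=1-e^i_t$. An individual who plays a best alternative keeps it or copies a best alternative with positive probability. So $g_t>0$ for all $t$.

Take $R$ and $\ell$ from Lemma 4 and put
$$\theta_t=t^{-\kappa\Delta_i/4},\qquad \underline g_t=\min_{t-R\le s<t}g_s,\qquad \xi_t=\lambda_i\underline g_t/2 .$$
In each of the rounds $t-R,\dots,t-1$, a sampled action is best for type $i$ with probability at least $\xi_t$. Also $\xi_t\le1-\theta_t$ for large $t$.

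Since $\lambda_i>0$, an individual of type $i$ has properties (i) to (iii) with probability $1-O(t^{-0.06})$. Condition on such a path up to round $2t$, and let $s_0<\dots<s_J$ be her slips in the window. A slip after round $t-3$ cannot affect her action before round $t+1$. So her action in round $t$ equals her action in round $s_J+3$. As $\theta_tt^{0.04}\ge t^{0.039}$, Lemma 5 gives
$$g_t\ge\big(1-O(t^{-0.06})\big)\frac{\xi_t}{\xi_t+\theta_t}.\tag{9}$$

For all large $t$ the first factor is at least $1/2$ and $\theta_t\le\lambda_i/8$. Then
$$g_t\ge\min\{1/4,\ \xi_t/(4\theta_t)\}\ge\min\{1/4,\ \underline g_t\}.$$
By induction $\inf_tg_t>0$. So $\xi_t$ is bounded away from zero, and (9) gives $e^i_t=O(\theta_t)$.

For the experimenting version, (9) holds with $\xi_t=1/K$. Efficiency follows from Proposition 1, since almost every initial state has full support. $\square$

While mistakes vanish, messages never settle down. We have $m_tm_{t+1}m_{t+2}\to0$, and yet by Lemma 3 there are infinitely many loud rounds.

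## 8 Finite populations

Now let there be $N$ individuals, each with her own payoff distributions on $[0,1]$ and her own gap $\Delta_i$. In every round each of them independently samples one of the $N$ individuals uniformly, possibly herself. All use the experimenting version. Initial positions are independent draws from a fixed admissible distribution $\nu$. Initial moods and actions are arbitrary.

The newcomers now disappear in finite time and the clock stops. We have to show that it runs long enough and does no damage as it stops. Let $\tau$ be the first round without newcomers.

**Lemma 6.** *Let $0<\kappa\le10^{-5}$, $R=\lfloor N^{0.1}\rfloor$ and $\ell=\frac14\log N$. There is $N_0$, depending only on $\nu$, such that for $N\ge N_0$ and any given individual the following holds with probability at least $1-N^{-0.05}$. We have $R<\tau\le3N^4$, and:*

*(i) She is a regular in round $\tau-R$.*

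*(ii) None of her spells of length less than $\ell$ begins in round $\tau-R$ or later.*

*(iii) Her spells within $[\tau-R,\tau-1]$ satisfy $\sum_j(1-\kappa)^{k_j}\ge N^{0.04}$.*

The proof is in the appendix.

**Theorem 3.** *In the setting of this section, let $0<\kappa\le10^{-5}$ and $N\ge N_0$. In every round $t\ge N^5$, each individual $i$ plays one of her best alternatives with probability at least*
$$1-3K\,N^{-\kappa\Delta_i/4}.$$

*Proof.* Put $\theta=N^{-\kappa\Delta_i/4}$ and $\xi=1/K$. We may assume $\theta\le1/2$, since otherwise the bound is trivial.

Condition on the positions of all individuals in all rounds. This leaves payoffs and private randomizations unaffected, so Lemma 5 applies. On the event in Lemma 6, apply it to all her slips in $[\tau-R,t-3]$. As in the proof of Theorem 2, it describes her action in round $t$. The probability of a mistake is therefore at most
$$N^{-0.05}+K\theta+\exp(-N^{0.04}/K)\le N^{-0.05}+K\theta+KN^{-0.04}\le3K\theta.\qquad\square$$

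With two alternatives, her expected regret in each of these rounds is at most $6\Delta_iN^{-\kappa\Delta_i/4}\le9/(\kappa\log N)$. So maximum long-run regret, taken over all profiles of tastes, vanishes as the population grows.

## 9 Conclusion

We have shown that opposed preferences and finite memory do not by themselves prevent efficient learning in an infinite population. No rule achieves it by observing actions and payoffs alone. A twelve-state imitating rule achieves it with one further bit. This is consistent with the non-existence of strictly improving rules in Ertner (2022), because the Waving Rule need not raise payoffs in every round.

Our results concern what simple rules can achieve. We have not argued that individuals would choose the Waving Rule, and our exponents are very small and not optimized. Exact learning also relies on messages being read correctly, as noted after Theorem 1.

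Several questions remain open. One is the smallest number of memory states for which an efficient rule exists. Another is the best attainable rate. A third is whether Theorem 3 extends to the imitating version when every type is numerous.

## References

Bastide, Paul, George Giakkoupis and Hayk Saribekyan (2021). "Self-stabilizing clock synchronization with 1-bit messages". In: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Cover, Thomas M (1968). "A note on the two-armed bandit problem with finite memory". In: *Information and Control* 12, pp. 371–377.

Cover, Thomas M and Martin E Hellman (1970). "The two-armed-bandit problem with time-invariant finite memory". In: *IEEE Transactions on Information Theory* 16(2), pp. 185–195.

Dudek, Bartłomiej and Adrian Kosowski (2018). "Universal protocols for information dissemination using emergent signals". In: *Proceedings of the ACM Symposium on Theory of Computing*. arXiv:1705.09798.

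Ertner, Sebastian (2022). *Social learning under heterogeneous preferences*. Master's thesis. University of Vienna.

Hedlund, Jonas and Carlos Oyarzun (2018). "Imitation in heterogeneous populations". In: *Economic Theory* 65(4), pp. 937–973.

Katok, Anatole and Boris Hasselblatt (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

Kosowski, Adrian and Przemysław Uznański (2018). *Population protocols are fast*. arXiv:1802.06872.

Robbins, Herbert (1956). "A sequential decision problem with a finite memory". In: *Proceedings of the National Academy of Sciences* 42(12), pp. 920–923.

Schlag, Karl H (1998). "Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits". In: *Journal of Economic Theory* 78(1), pp. 130–156.

## A Appendix: proof of Lemma 6

All shares are now empirical shares. Let $\mathcal F_t$ be the history of positions and samples up to the start of round $t$. Given $\mathcal F_t$, individuals see a wave independently with probability $m_t$. We call an event *likely* if its probability is $1-O(1/N)$. Constants depend at most on $\nu$, and $N$ is large.

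### A.1 Sampling errors

Let $\delta=N^{-0.48}$. Consider a set of individuals that is determined by $\mathcal F_t$ and has share $\beta$. By Hoeffding's inequality, the share of individuals who belong to it and see a wave is within $\delta$ of $\beta m_t$, except with probability $2\exp(-2N^{0.04})$.

It is therefore likely that this estimate holds in all rounds $t\le N^5$ for two kinds of sets: the individuals in a given position, and those who slipped in a given earlier round. It is also likely that the initial shares are within $\delta$ of $\nu$.

On this event, (1) and (2) hold up to additive errors $O(\delta)$ in all these rounds. So do their consequences Lemma 1(a) to (c) and (3).

### A.2 The last newcomers

A newcomer may sample herself. She therefore becomes a regular within any three rounds with conditional probability at least $N^{-3}$. Hence $\tau$ is finite almost surely, and $\tau\le3N^4$ except with probability $Ne^{-N}$. In the rest of this subsection we work on this event and that of A.1.

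Let $b=W(w^*)/2<0.03$ and choose $\rho\in(0,1)$ with $H\le\rho$ on $\{W\le b\}$. In the infinite population started at $\nu$, both $W_t$ and $\eta_t$ tend to zero and $\eta_t$ stays positive. Over any fixed number of rounds, the finite population follows it up to $O(\delta)$.

We can thus fix $t_0$, independent of $N$, such that $\eta_{t_0}\le0.01$, $\eta_{t_0+2}>N^{-1/3}$, and the induction behind (4) starts at both $t_0$ and $t_0+1$. From round $t_0$ to round $N^5$ it gives
$$W_t\le b,\qquad W_{t+2}\le\rho W_t+C(\eta_t+\delta),\qquad p_t\le W_t+2\eta_t+C\delta\le1/2 .\tag{10}$$

Let $\sigma\ge t_0+3$ be the first round with $\eta_\sigma\le N^{-1/3}$. By (10),
$$W_t\le C\rho^{(t-\sigma)/2}+CN^{-1/3}\qquad\text{for }\sigma\le t\le N^5 .$$
So the sum of $p_t$ over $\sigma-3\le t\le\sigma+N^{1/8}$ is bounded by a constant. We iterate $\eta_{t+1}\ge\eta_t(1-p_{t-2})-C\delta$, starting from $\eta_{\sigma-1}>N^{-1/3}$, and obtain
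$$\eta_t\ge cN^{-1/3}-CN^{1/8}\delta>0\qquad\text{for }\sigma\le t\le\sigma+N^{1/8}.$$
Hence $\tau>\sigma+N^{1/8}$. Since $R=o(N^{1/8})$, we conclude that $\tau>R$ and
$$W_t+\eta_t\le CN^{-1/3}\qquad\text{for }\tau-R-1\le t\le N^5 .\tag{11}$$

### A.3 The end of the cycle

For $t\ge\tau$ we have $m_{t+1}=z_t$ and $\mathbb E[w_{t+1}\mid\mathcal F_t]=G(w_t)$. For $\alpha\le1$ the function $y\mapsto y(\alpha-y)e^y$ is concave on $[0,\alpha]$, because its second derivative is
$$e^y\big(\alpha y-y^2-4y+2\alpha-2\big)\le0 .$$
Jensen's inequality with $\alpha=1-z_t$ gives $\mathbb E[W_{t+1}\mid\mathcal F_t]\le h(w_t)W_t$.

By Hoeffding's inequality, $h(w_{t+1})\le h(G(w_t))+C\delta$ except with conditional probability at most $N^{-10}$. So whenever $t\ge\tau$ and $W_t\le b$,
$$\mathbb E[W_{t+2}\mid\mathcal F_t]\le\mathbb E[h(w_{t+1})W_{t+1}\mid\mathcal F_t]\le\tfrac{1+\rho}2\,W_t+N^{-10}.$$
Iterating from the stopping time $\tau$ gives, for $j=\lfloor R/2\rfloor$,
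$$\mathbb E\big[W_{\tau+2j}\,\mathbf 1\{W_{\tau+2i}\le b\text{ for all }0\le i<j\}\big]=O(N^{-10}).$$
A positive value of $W$ is at least $N^{-3}$. By Markov's inequality and (10), it is likely that $W_{\tau+2j}=0$.

In that case one of the three groups is empty. Without newcomers, a regular can join a group only by sampling one of its members, so this group stays empty. Two further slips would take an individual through all three groups. Hence it is likely that no spell begins after round $\tau+R$.

### A.4 Short spells

Let $s\in[\tau-R,\tau+R]$ and $k<\ell$. On the likely events above, the share of individuals with a spell of length $k$ beginning in round $s$ is at most
$$(y_sm_s+\delta)\,m_{s+3k+1}+\delta\le C2^k(W_s+\eta_s+\delta)\le C2^kN^{-1/3}.$$
Here we argue as in (8), using $m_{s+3k+1}\le2^k(m_{s+1}+C\delta)$, and then apply (11).

Summing over $s$ and $k$ and using A.3, we see that (ii) fails for a share $O(N^{-0.06})$. By (11), (i) fails for a share $O(N^{-1/3})$. The law of the process of positions is invariant under permutations of the individuals, and so is the definition of $\tau$. Hence any given individual violates (i) or (ii) with probability $O(N^{-0.06})$.

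### A.5 Loud rounds

For (iii) we need a version of Lemma 3 that holds even if a single newcomer is left. Let $X_t=Nx_t$, and let $E_t\in\mathcal F_{t+1}$ be the event
$$\eta_t>0,\qquad m_t\le4/5,\qquad m_{t+1}\le1/20 .$$
On $E_t$ we have $y_t\ge0.15$ and $Nm_t\ge X_t+1$.

Given $\mathcal F_t$, the number $U_t$ of slips in round $t$ is binomial with parameters $Ny_t$ and $m_t$. At least $X_t+U_t$ individuals watch in round $t+1$. Given $\mathcal F_{t+1}$, each of them independently goes on to wave in round $t+3$ with probability $1-m_{t+1}$. For $0<u\le1/20$ this yields
$$\begin{aligned}\mathbb E\big[(1-u)^{X_{t+3}}\mathbf 1_{E_t}\mid\mathcal F_t\big]&\le\mathbf 1\{\eta_t>0,\ y_t\ge0.15\}\;\mathbb E\big[(1-0.95u)^{X_t+U_t}\mid\mathcal F_t\big]\\&\le\exp\big(-0.95u\,[X_t+0.15(X_t+1)]\big)\\&\le(1-1.05u)^{X_t}e^{-u/10}.\end{aligned}$$
The last step uses $e^{-1.0925u}\le1-1.05u$ for $u\le1/20$.

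Let $L=\lceil1300\log N\rceil$ and $u_j=\min\{1.05^j/N,\,1/20\}$. Apply the inequality backwards from round $r+3L$ to round $r$, with $u=u_0,u_1,\dots,u_{L-1}$. We have $(1-u_0)^{X_{r+3L}}\ge1/4$, and $u_j=1/20$ for $j\ge21\log N$. Therefore
$$\Pr\big(E_r\cap E_{r+3}\cap\dots\cap E_{r+3(L-1)}\big)\le4\exp\Big(-\tfrac1{10}\sum_{j<L}u_j\Big)\le N^{-6}.$$
So it is likely that this intersection occurs for no $r\le N^5$.

We now work on all the likely events. Let $r\ge\tau-R-1$ and $r+3L<\tau$, and assume the hypothesis of (5) with the present $L$. Then $m_{r+3j}>4/5$ for some $j<L$. Inequality (7) holds up to $O(\delta)$, so by (11) this share stays at least $4/5$ in every third round up to $r+3L$. This proves (5) for such $r$. Implication (6) holds in these rounds as well, since $m_{r+2}\le(1-m_r)^2+\eta_r+\delta$.

The last paragraph of the proof of Lemma 3 now applies unchanged. It shows that every progression $s+1,s+4,\dots,s+6L+1$ within $[\tau-R,\tau-1]$ contains a loud round.

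Finally we repeat the block argument from Lemma 4 with $q=\lfloor R/(12L+6)\rfloor$ pairs of blocks. For any fixed starting round, the given individual has at least $q/800$ pairs with no missed block, except with probability $e^{-cq}$. By a union bound it is likely that this holds for all starting rounds up to $N^5$, and in particular for $\tau-R$.

If she satisfies (i), each such pair contains a spell of length at most $4L+1\le5300\log N$. For $\kappa\le10^{-5}$ this spell contributes at least $N^{-0.054}$ to the sum in (iii), and $(q/800)N^{-0.054}\ge N^{0.04}$ for large $N$.

The total probability of failure is $O(N^{-0.06})$, which is below $N^{-0.05}$ for $N\ge N_0$. The process of positions does not depend on $\kappa$, on $K$ or on the payoffs, so $N_0$ depends only on $\nu$. $\square$
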